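\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{Problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Width of Shallow Neural Lyapunov Functions\\ for Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ReLU networks can serve as Lyapunov functions that bound the joint spectral radius of a switched linear system. The available accuracy guarantee asks for a depth that grows with the dimension and a width that is more than exponential in it, whereas the networks used in practice often have a single hidden layer. \\
We determine when a single hidden layer escapes the curse of dimensionality. For $M\ge2$ matrices of dimension $n$, a relative accuracy $\eps\le 1/4$, and bias-free ReLU networks with output weights of either sign, we prove that the worst-case width is at most $\exp(n^{o(1)})$ if and only if $\eps^{-1}\log M\le n^{o(1)}$. The networks that attain this bound need not be convex. They are built from a nonconvex hull of ellipsoids, by means of the shadow tomography theorem of quantum information. With two hidden layers, a width polynomial in $n$ suffices for fixed $M$ and $\eps$. We also construct pairs of matrices with an exact extremal norm of two hidden layers and $\mathcal O(n^2)$ neurons, for which one-hidden-layer ReLU networks, polynomials and polytopes all need size $2^{\Omega(n)}$ at an accuracy of order $n^{-4}$. The results concern the existence of networks, not their training.
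\end{abstract}

\section{Introduction}

Neural networks have become a common template for Lyapunov functions \cite{Chang,Fossil}. Universal approximation theorems justify this choice only in part: they do not say whether a network of reasonable size exists in high dimension, nor whether it can be smaller than a classical certificate.

Debauche, Edwards, Jungers and Abate \cite{DEJA} proposed switched linear systems as a benchmark for these questions. Stability is there governed by one number, the \emph{joint spectral radius} (JSR), and each template can be rated by the accuracy with which it bounds that number. They asked how this accuracy depends on the depth and the width of a ReLU network, and proved that any accuracy is attained with a depth logarithmic in the dimension $n$ and a width more than exponential in $n$. Their higher-dimensional experiment, on the other hand, uses one hidden layer, an architecture that their theorem does not cover.

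One hidden layer is a weak model, which needs exponential width to approximate some very simple functions \cite{Eldan,SRV25,Zhu}. However, a stable system has many Lyapunov functions, and the network only has to represent one of them. This freedom may help the network, and it is also the main obstacle to proving lower bounds.

Our first contribution shows that it helps a great deal. For a fixed number $M$ of modes and a fixed relative accuracy $\eps$, every system with nonzero JSR has a Lyapunov function of that accuracy with one hidden layer of width $\exp(n^{o(1)})$ (Theorem~\ref{Thm:upper}). The output weights may have either sign, and the function need not be a norm. We choose a nonconvex Lyapunov function that can be evaluated by a short adaptive search among ellipsoids. Aaronson's shadow tomography theorem \cite{Aaronson} turns each step of the search into a partition of unity of low degree, and the whole search then collapses into one hidden layer. With a second hidden layer, a simpler argument gives polynomial width for fixed $M$ and $\eps$ (Theorem~\ref{Thm:two}).

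Our second contribution is a converse. We construct pairs of matrices that force every accurate Lyapunov function to encode a matrix of exponential sign rank. At an accuracy of order $n^{-4}$, one-hidden-layer ReLU networks, polynomials (Sum-Of-Squares or not) and polytopes then all need exponential size, although two hidden layers with $\mathcal O(n^2)$ neurons give the JSR exactly (Theorem~\ref{Thm:lower}). With a counting argument, this locates the threshold for one hidden layer: for $M\ge2$ and $\eps\le1/4$, width $\exp(n^{o(1)})$ suffices in the worst case exactly when $\eps^{-1}\log M\le n^{o(1)}$ (Theorem~\ref{Thm:threshold}).

\subsection{Notation}
We write $\langle m\rangle=\{1,\dots,m\}$ and $[t]_+=\max\{t,0\}$. The Euclidean norm is $|x|$, the spectral norm is $\|E\|_2$, and $\preceq$ is the semidefinite order. For $C\succ0$ we put $q_C(x)=x^\top C^{-1}x$. The Hermite polynomials are defined by $e^{st-s^2/2}=\sum_l\He_l(t)s^l/l!$, and $G$ is a standard Gaussian vector. Implied constants are absolute, and $f(n)\le n^{o(1)}$ means that $f(n)\le n^a$ for every $a>0$ and all large enough $n$.

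\section{Background}

\subsection{Switched systems and certificates}

A set $\Sigma=\{A_1,\dots,A_M\}\subset\R^{n\times n}$ defines the system $x_{t+1}=A_{\sigma(t)}x_t$, with an arbitrary switching signal $\sigma$. For a word $w=i_1\dots i_l$ of length $|w|=l$, let $A_w=A_{i_1}\cdots A_{i_l}$. The JSR is
\[ \rho(\Sigma)=\lim_{l\to\infty}\max_{|w|=l}\|A_w\|_2^{1/l}, \]
and the system is stable if and only if $\rho(\Sigma)<1$ \cite{Jungers}. We assume throughout that $\rho=\rho(\Sigma)>0$.

\begin{defn}[Certificate]
A \emph{$(1+\eps)$-certificate} for $\Sigma$ is a continuous function $V:\R^n\to\R$, positively homogeneous of degree one and positive outside the origin, such that
\[ V(A_ix)\le(1+\eps)\rho\,V(x)\qquad\text{for all }x\in\R^n,\ i\in\langle M\rangle . \]
\end{defn}

\noindent Such a function is bounded above and below by positive multiples of $|x|$. It therefore proves that the JSR is at most $(1+\eps)\rho$, whether or not it is convex.

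\subsection{Approximation of the JSR}

For every $\zeta>0$ there is a norm in which each $A_i$ has induced norm at most $(1+\zeta)\rho$ \cite{Rota}. By John's theorem \cite{John}, this norm is within a factor $\sqrt n$ of a Euclidean one. After a linear change of coordinates, we thus have
\begin{equation}\label{Eq:John}
\|A_w\|_2\le\sqrt n\,\big((1+\zeta)\rho\big)^{|w|}\qquad\text{for every word }w.
\end{equation}
Quadratic Lyapunov functions approximate the JSR within a factor $\sqrt n$ \cite{BNT}. Kronecker liftings \cite{BN}, Sum-Of-Squares (SOS) polynomials \cite{PJ} and path-complete families \cite{AJPR} reach any accuracy $1+\eps$, with a size polynomial in $n$ for fixed $M$ and $\eps$. Ahmadi and Jungers \cite{AJ} showed that, in fixed dimension, polynomial, polytopic and piecewise quadratic Lyapunov functions can need unbounded complexity as the stability margin vanishes.

\subsection{ReLU networks and their expressivity}

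As in the experiments of \cite{DEJA}, our networks have no biases. A network is a composition of linear maps and componentwise maps $[\cdot]_+$, the hidden layers, and its \emph{width} is the size of its largest hidden layer. A network with one hidden layer of width $m$ represents
\[ V(x)=\sum_{j=1}^m c_j[v_j\cdot x]_+,\qquad c_j\in\R,\ v_j\in\R^n. \]
We do not restrict the weights. In particular we drop the constraint $c_j\ge0$ imposed during training in \cite{DEJA}. A linear change of coordinates affects neither depth nor width.

The guarantee of \cite{DEJA} combines a polytopic approximation \cite{Barvinok} with an exact representation of piecewise linear functions \cite{Hertrich}. Two hidden layers are now known to represent every such function \cite{Brunck}, but that construction does not give polynomial width. For one hidden layer, the general approximation rates for Lipschitz functions \cite{Bach} lead to widths at least exponential in $n$.

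\section{Problem Statement}

Let $\mathcal W(n,M,\eps)$ be the least $m$ such that every set of at most $M$ matrices of dimension $n$, with nonzero JSR, has a $(1+\eps)$-certificate with one hidden layer of width at most $m$. This quantity is nondecreasing in $M$ and $1/\eps$. Padding the matrices with zeros shows that it is also nondecreasing in $n$.

\begin{Problem}
For which numbers of modes and which accuracies is $\mathcal W(n,M,\eps)\le\exp(n^{o(1)})$? What does a second hidden layer bring, and can it make a neural certificate much smaller than every polynomial or polytopic one?
\end{Problem}

\section{Theoretical Results}

\subsection{A Nonconvex Lyapunov Function}

Fix $\eps\in(0,1/2]$ and an integer $p\ge2$, and set
\[ T=n^{1/p}\Big(\frac p\eps\Big)^{p}\log(2M),\qquad \zeta=\frac{\eps}{16},\qquad \delta=\Big(\frac{\zeta}{2p}\Big)^p,\qquad \gamma=(1+\zeta)^2\rho . \]
Then $T>10$, and $1/\delta$, $p/\zeta$ and $\log n\le pn^{1/p}$ are all at most $T^{\mathcal O(1)}$. We use coordinates in which \eqref{Eq:John} holds. The matrices $C_w=\gamma^{-2|w|}A_wA_w^\top$ satisfy $C_w\preceq n(1+\zeta)^{-2|w|}I$, and the empty word gives $I$. With finite sums, define
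\[ \mathcal C=\Big\{\sum_w\lambda_wC_w:\ \lambda_w\ge0,\ \sum_w\lambda_w^{1/p}\le1\Big\},\qquad
g(x)=\inf\{t\ge0:\ xx^\top\preceq tC\text{ for some }C\in\mathcal C\}. \]
For $C\succ0$, the relation $xx^\top\preceq tC$ means $q_C(x)\le t$. The choice $p=1$ would give a composite quadratic function in the sense of Hu and Lin \cite{HuLin}, and $p\to\infty$ a minimum of quadratics. An intermediate value retains one property of each: the family $\mathcal C$ is closed under the operation
\[ C\oplus C':=\frac{C+\delta C'}{1+\zeta}, \]
and it is well approximated by a small finite subfamily.

\begin{lem}\label{Lem:g}
The following hold.
\begin{enumerate}
\item[(a)] Every $C\in\mathcal C$ satisfies $C\preceq nI$. Moreover $|x|^2/n\le g(x)\le|x|^2$ and $g(A_ix)\le\gamma^2g(x)$.
\item[(b)] If $C,C'\in\mathcal C$, then $C\oplus C'\in\mathcal C$.
\item[(c)] There is a set $\mathcal F\subset\mathcal C$ of matrices $F\succeq\frac\delta2I$, with $\log|\mathcal F|\le T^{\mathcal O(1)}$, such that $\min_{F\in\mathcal F}q_F(x)\le(1+\zeta)g(x)$ for all $x$.
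\end{enumerate}
\end{lem}

\begin{proof}
(a) Admissible coefficients satisfy $\sum_w\lambda_w\le1$, so $C\preceq nI$. Since also $I\in\mathcal C$, the bounds on $g$ follow. The identity $A_iC_wA_i^\top=\gamma^2C_{iw}$ gives $A_i\mathcal CA_i^\top\subset\gamma^2\mathcal C$, hence the last inequality.

(b) We have $\sum_w(\lambda_w+\delta\lambda'_w)^{1/p}\le1+\zeta/(2p)\le(1+\zeta)^{1/p}$.

(c) Let $\theta=(\delta/(2n))^2$ and $L=\lceil\zeta^{-1}\log(2n/\delta)\rceil$. Let $\mathcal F_0$ consist of the elements of $\mathcal C$ given by admissible coefficients that are multiples of $\theta$ and vanish for $|w|>L$. At most $\theta^{-1/p}=(2n)^{2/p}(2p/\zeta)^2$ of these coefficients are nonzero, and there are at most $(2M)^L$ words of length at most $L$. Hence
\[ \log|\mathcal F_0|\le\theta^{-1/p}\log\big(1+(2M)^L/\theta\big)\le T^{\mathcal O(1)}. \]
Given $C\in\mathcal C$, round its coefficients down to multiples of $\theta$ and delete the words longer than $L$. This produces some $F_0\in\mathcal F_0$. The total rounding loss is at most $\sum_w\min\{\lambda_w,\theta\}\le\theta^{1-1/p}\le\sqrt\theta$, so
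\[ C-F_0\preceq\big(n\sqrt\theta+n(1+\zeta)^{-2L}\big)I\preceq\delta I. \]
Thus $C\preceq(1+\zeta)(F_0\oplus I)$, and $\mathcal F=\{F_0\oplus I:F_0\in\mathcal F_0\}$ has the required properties.
\end{proof}

\subsection{Approximation Guarantees with One Hidden Layer}

We need to select a nearly smallest member of a large family of quadratic forms, using polynomials whose degree is only polylogarithmic in the size of the family. The following theorem does this for bounded forms. Quantum algorithms have been used before as a source of low-degree polynomials; see the survey \cite{Drucker}.

\begin{thm}[Consequence of Theorem~2 in \cite{Aaronson}]\label{Thm:shadow}
There is an absolute constant $c_0$ with the following property. Let $Q_1,\dots,Q_J$ be real symmetric $n\times n$ matrices with $0\preceq Q_j\preceq I$, let $\eta,\omega\in(0,1/2)$, and let $k=\lceil(\eta^{-1}\log(2nJ/\omega))^{c_0}\rceil$. Then there are matrices $E_1,\dots,E_J\succeq0$ on $(\R^n)^{\otimes k}$ with $\sum_jE_j=I$ such that, for every unit vector $\psi\in\R^n$, an index $j$ drawn with probability $\psi^{\otimes k}\cdot E_j\psi^{\otimes k}$ satisfies
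\[ \psi^\top Q_j\psi\le\min_i\psi^\top Q_i\psi+2\eta \]
with probability at least $1-\omega$.
\end{thm}

\noindent The theorem in \cite{Aaronson} provides a measurement on $k$ copies of an unknown state that, with probability at least $1-\omega$, estimates all $J$ expectations within $\eta$. To obtain the form above, group the outcomes by the index of the smallest estimate and take the real parts of the measurement operators.

The additive error in Theorem~\ref{Thm:shadow} is too large to evaluate $g$ at once, since $g(x)/|x|^2$ may be as small as $1/n$. We therefore apply it repeatedly, each time in the Euclidean structure found in the previous round.

\begin{lem}\label{Lem:U}
Let $\kappa=4n/\delta$. There are integers $k,s\le T^{\mathcal O(1)}$ and a function $U$ with $\sqrt g\le U\le(1+4\zeta)\sqrt g$ on $\R^n\setminus\{0\}$ that is a sum of $|\mathcal F|^s$ terms of the form
\begin{equation}\label{Eq:term}
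\frac{x^{\otimes K}\cdot E\,x^{\otimes K}}{q_{C_0}(x)^k\cdots q_{C_{s-1}}(x)^k\,q_{C_s}(x)^{1/2}},
\end{equation}
where $K=ks+1$, $\|E\|_2\le\kappa^K$ and $\kappa^{-1}I\preceq C_t\preceq\kappa I$ for all $t$.
\end{lem}

\begin{proof}
Put $s=\lceil\log_2(n/\zeta)\rceil$, $\eta=\zeta\delta/2$ and $\omega=\zeta/(s\kappa)$. For each positive definite $C\in\mathcal C$, apply Theorem~\ref{Thm:shadow} to the matrices
\[ Q_F=\delta\,C^{1/2}(F+\delta C)^{-1}C^{1/2},\qquad F\in\mathcal F, \]
which lie between $0$ and $I$. This gives matrices $E_{C,F}$, with the same $k\le T^{\mathcal O(1)}$ for all $C$. For $x\ne0$ let $\psi=C^{-1/2}x/\sqrt{q_C(x)}$, and define a probability distribution on $\mathcal F$ by
\[ \pi_{C,F}(x)=\psi^{\otimes k}\cdot E_{C,F}\,\psi^{\otimes k}. \]
We have $\psi^\top Q_F\psi=\delta\,q_{F+\delta C}(x)/q_C(x)$ and $q_{F+\delta C}\le q_F$. By Lemma~\ref{Lem:g}(c), a matrix $F$ drawn from this distribution satisfies $q_{F+\delta C}(x)\le(1+\zeta)g(x)+\zeta q_C(x)$ with probability at least $1-\omega$. In that case
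\begin{equation}\label{Eq:step}
q_{F\oplus C}(x)\le(1+\zeta)^2g(x)+2\zeta\,q_C(x).
\end{equation}

Start from $C_0=I$. For $t=0,\dots,s-1$, draw $F_t$ with probability $\pi_{C_t,F_t}(x)$ and set $C_{t+1}=F_t\oplus C_t$. Define
\[ U(x)=\E\sqrt{q_{C_s}(x)}=\sum_{F_0,\dots,F_{s-1}\in\mathcal F}\sqrt{q_{C_s}(x)}\ \prod_{t<s}\pi_{C_t,F_t}(x). \]
By Lemma~\ref{Lem:g}, every $C_t$ belongs to $\mathcal C$ and satisfies $\frac\delta4I\preceq C_t\preceq nI$. Whatever the draws, we thus have $g(x)\le q_{C_s}(x)\le\kappa g(x)$. With probability at least $1-s\omega$, inequality \eqref{Eq:step} holds in every round. Since $q_I(x)\le ng(x)$, it then gives
\[ \frac{q_{C_s}(x)}{g(x)}\le\frac{(1+\zeta)^2}{1-2\zeta}+n(2\zeta)^s\le1+6\zeta. \]
Therefore $1\le U/\sqrt g\le1+3\zeta+s\omega\sqrt\kappa\le1+4\zeta$.

In each term of the sum defining $U$, the matrices $C_t$ do not depend on $x$. The function $q_{C_t}^k\pi_{C_t,F_t}$ is a quadratic form in $x^{\otimes k}$ whose matrix has norm at most $\kappa^k$. Writing $\sqrt{q_{C_s}}=q_{C_s}/q_{C_s}^{1/2}$ and taking tensor products gives \eqref{Eq:term}.
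\end{proof}

We say that $f$ has \emph{variation at most $B$} if $f(x)=\int|v\cdot x|\,d\nu(v)$ for a signed measure $\nu$ on the unit sphere of total variation at most $B$. Bounds of this kind are standard for polynomials on the sphere \cite{Bach}. The next lemma allows several different quadratic forms in the denominator.

\begin{lem}\label{Lem:var}
A function of the form \eqref{Eq:term} has variation at most $(2nK\kappa)^{3K}$.
\end{lem}

\begin{proof}
Let $P(x)=x^{\otimes K}\cdot Ex^{\otimes K}$, and first consider $P(x)/|x|^{2K-1}$. Let $H$ be obtained from $P$ by replacing each monomial $\prod_ix_i^{\mu_i}$ with $\prod_i\He_{\mu_i}(x_i)$. For $|x|=1$, comparing the coefficients of the monomials in $v$ in
\[ \E\big[e^{v\cdot G-|v|^2/2}\,\big|\,G\cdot x\big]=e^{(v\cdot x)(G\cdot x)-(v\cdot x)^2/2} \]
shows that $\E[H(G)\mid G\cdot x]=P(x)\He_{2K}(G\cdot x)$. By homogeneity,
\[ \E\big[H(G)\,|G\cdot x|\big]=c_K\frac{P(x)}{|x|^{2K-1}}\quad(x\neq0),\qquad c_K=\E\big[\He_{2K}(G_1)|G_1|\big]. \]
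Two integrations by parts give $c_K=\sqrt{2/\pi}\,\He_{2K-2}(0)$, and $\He_{2K-2}(0)$ is a nonzero integer. The coefficients of $P$ have absolute sum at most $n^{2K}\|E\|_2$, and each product of Hermite polynomials has $L^2$ norm at most $\sqrt{(2K)!}$. The variation of $P(x)/|x|^{2K-1}$ is thus at most
\[ 2\,\E\big[|H(G)|\,|G|\big]\le2\sqrt n\,n^{2K}(2K)^K\|E\|_2 . \]

Next let $\kappa^{-1}I\preceq S\preceq\kappa I$. The substitution $y=S^{1/2}x$ multiplies $\|E\|_2$ by at most $\kappa^K$ and the lengths of the weights by at most $\sqrt\kappa$. Hence $P(x)/(x^\top Sx)^{K-1/2}$ has variation at most $(2nK\kappa)^{3K}$.

Finally, for positive numbers $q_t$ and $a_t$, the classical Dirichlet integral (Feynman's parametrisation) reads
\[ \prod_tq_t^{-a_t}=\E\Big(\sum_t\xi_tq_t\Big)^{-\sum_ta_t}, \]
where $\xi$ has the Dirichlet distribution with parameters $(a_t)$ on the simplex. In \eqref{Eq:term} the exponents sum to $K-1/2$. So \eqref{Eq:term} is an average of functions of the previous kind, with $S=\sum_t\xi_tC_t^{-1}$.
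\end{proof}

We can now prove the main approximation guarantee.

\begin{thm}\label{Thm:upper}
There is an absolute constant $c_1$ such that, for all $n,M\ge1$, $\eps\in(0,1/2]$ and integers $p\ge2$,
\[ \log\mathcal W(n,M,\eps)\le\Big(n^{1/p}\,(p/\eps)^p\,\log(2M)\Big)^{c_1}. \]
In particular, for fixed $M$ and $\eps$ and large $n$, $\log\mathcal W(n,M,\eps)\le\exp\big(\mathcal O(\sqrt{\log n\,\log\log n})\big)$.
\end{thm}

\begin{proof}
By Lemmas~\ref{Lem:U} and~\ref{Lem:var}, $U(x)=\int|v\cdot x|\,d\nu(v)$, where $\nu$ has total variation
\[ B\le|\mathcal F|^s(2nK\kappa)^{3K}\le\exp(T^{\mathcal O(1)}). \]
We use the sampling argument of Maurey and Barron \cite{Barron}. Draw $v_1,\dots,v_m$ independently from $|\nu|/B$, let $\sigma_j$ be the sign of $\nu$ at $v_j$, and put $V(x)=\frac Bm\sum_j\sigma_j|v_j\cdot x|$. Symmetrisation and the contraction principle \cite[Theorem~4.12]{LT} give, with independent random signs $\chi_j$,
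\[ \E\sup_{|x|=1}|V(x)-U(x)|\le\frac{4B}m\,\E\Big|\sum_j\chi_jv_j\Big|\le\frac{4B}{\sqrt m}. \]
For $m=\lceil16nB^2/\zeta^2\rceil$, some choice of the $v_j$ thus gives $|V(x)-U(x)|\le\zeta|x|/\sqrt n\le\zeta\sqrt{g(x)}$ for all $x\neq0$. Hence $(1-\zeta)\sqrt g\le V\le(1+5\zeta)\sqrt g$. By Lemma~\ref{Lem:g}(a), $V$ is positive outside the origin and
\[ V(A_ix)\le\frac{(1+5\zeta)(1+\zeta)^2}{1-\zeta}\,\rho\,V(x)\le e^{9\zeta}\rho\,V(x)\le(1+\eps)\rho\,V(x). \]
Since $|t|=[t]_++[-t]_+$, the function $V$ has one hidden layer of width $2m\le\exp(T^{\mathcal O(1)})$. For the last claim, take $p=\lceil\sqrt{\log n/\log\log n}\,\rceil$.
\end{proof}

\subsection{Approximation Guarantees with Two Hidden Layers}

A second hidden layer can compare linear forms directly. We use the approximate maximum of Safran, Reichman and Valiant \cite{SRV24}, which is accurate away from ties, and make it uniformly accurate by averaging.

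\begin{thm}\label{Thm:two}
For $\eps\in(0,1/2]$, every set of $M$ matrices of dimension $n$ with nonzero JSR has a $(1+\eps)$-certificate with two hidden layers, nonnegative output weights, and width $(2n)^{\mathcal O(\eps^{-1}\log(2M))}$.
\end{thm}

\begin{proof}
Keep $\zeta$, $\gamma$ and \eqref{Eq:John}, and let $L=\lceil2\zeta^{-1}\log(2n)\rceil$. Products of length $L$ have induced $\ell_\infty$ norm at most $\gamma^L$, so the norm $V_0(x)=\max_{|w|<L}\gamma^{-|w|}\|A_wx\|_\infty$ satisfies $V_0(A_ix)\le\gamma V_0(x)$. It is the maximum of $J\le2n(2M)^L$ linear forms $\ell_1,\dots,\ell_J$. Put $H=\lceil J^2/\zeta\rceil$, $\eta=\zeta/(JH)$, $z_i^t=e^{-it\eta}\ell_i(x)$, and
\[ V(x)=\frac1H\sum_{t\in\langle H\rangle}\ \sum_{i\in\langle J\rangle}\Big[z_i^t-\frac2\eta\sum_{j\in\langle J\rangle}[z_j^t-z_i^t]_+\Big]_+ . \]
This network has two hidden layers and width $\mathcal O(HJ^2)$.

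Fix $x\ne0$. For each $t$, an index $j$ that maximises $z_j^t$ contributes between $e^{-\zeta}V_0(x)$ and $V_0(x)$ to the sum over $i$. Any other index $i$ contributes at most $V_0(x)$, and contributes nothing unless $z_i^t>0$ and $|\log(z_j^t/z_i^t)|<\eta/2$. For a given pair $\{i,j\}$ this happens for at most one $t$, because the logarithm is affine in $t$ with slope at least $\eta$ in absolute value. Therefore $e^{-\zeta}V_0\le V\le(1+\zeta)V_0$, and the claim follows from $e^\zeta(1+\zeta)^3\le1+\eps$.
\end{proof}

\subsection{Lower Bounds on the Size of Certificates}

The dependence on the number of modes follows from a standard count of sign patterns.

\begin{thm}\label{Thm:modes}
If $2\le M\le e^{n/16}$, then $\mathcal W(n,M,1/4)\ge\dfrac{M-1}{3n\log_2(2M+1)}$.
\end{thm}

\begin{proof}
Hoeffding's inequality for random sign vectors gives unit vectors $u_0,\dots,u_{M-1}$ with $|u_i\cdot u_j|\le1/2$ for $i\ne j$. For $S\subset\langle M-1\rangle$, let $\Sigma_S$ consist of $u_0u_0^\top$, the $u_0u_j^\top$ with $j\in S$, and the $2u_ju_0^\top$ with $j\in\langle M-1\rangle\setminus S$. The inner product of a right factor ($u_0$, or $u_j$ with $j\in S$) with a left factor ($u_0$, or $2u_j$ with $j\notin S$) is at most $1$ in absolute value. So all products are bounded and $\rho(\Sigma_S)=1$.

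A $5/4$-certificate satisfies $V(u_j)\ge\frac45V(u_0)$ for $j\in S$, and $V(u_j)\le\frac58V(u_0)$ for the other $j\ge1$. The signs of $V(u_j)-\frac34V(u_0)$ thus determine $S$. Now $M$ linear forms on $\R^D$ have at most $(2M+1)^D$ sign patterns. In a network of width $m$ we may take the output weights to be $\pm1$. Once these and the signs of all $v_i\cdot u_j$ are fixed, the values $V(u_j)$ are linear in $(v_1,\dots,v_m)$. Hence $2^{M-1}\le2^m(2M+1)^{2nm}$.
\end{proof}

The dependence on the accuracy, with only two modes, needs an explicit construction. We use the following bound on sign rank.

\begin{thm}[\cite{Forster}]\label{Thm:Forster}
If the entries of a real $J\times J$ matrix are nonzero and have the signs of $S\in\{\pm1\}^{J\times J}$, then its rank is at least $J/\|S\|_2$.
\end{thm}

\noindent Functions that are hard in communication complexity \cite{SRV25} and rank arguments for sums of ridge functions \cite{Zhu} have been used to separate depths for a prescribed target. Here there is no target, and the dynamics must force every certificate to take the hard values.

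\begin{thm}\label{Thm:lower}
There is $c>0$ such that, for every large $n$, some pair $\{A_1,A_2\}$ of rational $n\times n$ matrices with JSR equal to $1$ has the following properties, where $0<\eps\le cn^{-4}$.
\begin{enumerate}
\item[(i)] A network with two hidden layers and $\mathcal O(n^2)$ neurons represents a norm $V_*$ with $V_*(A_iz)\le V_*(z)$ for all $z$ and $i$.
\item[(ii)] Every $(1+\eps)$-certificate with one hidden layer has width at least $2^{cn}$.
\item[(iii)] If $P$ is a homogeneous polynomial of degree $D$ and $P^{1/D}$ is a $(1+\eps)$-certificate, then $D\ge cn$ and $P$ has at least $2^{cn}$ monomials.
\item[(iv)] If a polytopic norm is a $(1+\eps)$-certificate, then its unit ball has at least $2^{cn}$ facets and at least $2^{cn}$ vertices.
\end{enumerate}
\end{thm}

\begin{proof}
The notation of this proof is independent of the previous subsections. Let $r$ be the largest multiple of $4$ with $13(8r+3)\le n$. Padding with zeros, we may assume equality.

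\medskip\noindent\emph{Step 1: a norm with a hard sign pattern.}
For $x=(a,b)\in X=\R^r\times\R^r$, put $\alpha=(a+b)/2$ and $\beta=(a-b)/2$. Let $\chi(s)=1$ if $s\equiv0,1\pmod4$ and $\chi(s)=-1$ otherwise, and let $\mathcal K=\{k\in\langle r-1\rangle:\chi(k)=-1\}$. Define the norm
\[ N(x)=\sum_{i<j}\max\{|\alpha_i|,|\alpha_j|\}+\frac2r\sum_{k\in\mathcal K}\max\big\{(r-k)\|\alpha\|_1,\,k\|\beta\|_1\big\}+\frac{r-3}2\|\beta\|_1 . \]
We have $\sum_{\mathcal K}k=r(r+1)/4$ and $\sum_{\mathcal K}(r-k)=r(r-1)/4$, which gives $N(x)\le2r\|x\|_1$.

Let $u=(a,b)\in\{\pm1\}^{2r}$ be a sign vector, and let $s=s(u)$ be the number of indices with $a_i=b_i$. Then
\[ N(u)=\binom r2-\binom{r-s}2+\frac2r\sum_{k\in\mathcal K}\big(k(r-s)+r[s-k]_+\big)+\frac{r-3}2(r-s). \]
For $0<s<r$ the second difference of this expression is $-\chi(s)$, which is also that of $\chi(s)/2$. Its value at $s=0$ and at $s=r$ is $r(r-1)$. Hence
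\begin{equation}\label{Eq:values}
N(u)=\vartheta+\tfrac12\chi(s(u)),\qquad\vartheta=r(r-1)-\tfrac12 .
\end{equation}
The matrix $(\chi(s(a,b)))_{a,b}$ is the real part of $(1-\mathrm i)\left(\begin{smallmatrix}\mathrm i&1\\1&\mathrm i\end{smallmatrix}\right)^{\otimes r}$, so its spectral norm is at most $2^{(r+1)/2}$. By Theorem~\ref{Thm:Forster},
\begin{equation}\label{Eq:rank}
\text{every matrix with the signs }\chi(s(a,b))\text{ has rank at least }2^{(r-1)/2}.
\end{equation}

\medskip\noindent\emph{Step 2: the matrices, and (i).}
Let $\Gamma$ be the group that permutes the pairs $(\alpha_i,\beta_i)$ and changes the signs of individual $\alpha_i$ and $\beta_i$. It preserves $N(x)$ and $\|x\|_1$. Each element is a product of $\mathcal O(r^2)$ factors taken from four generators: the cyclic shift, the exchange of the first two pairs, and the sign changes of $\alpha_1$ and $\beta_1$. Every sign vector lies in the orbit of one of the vectors $u^{(s)}$, $0\le s\le r$, given by $\alpha=(1^s,0^{r-s})$ and $\beta=(0^s,1^{r-s})$.

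Let $Y=\R^d$ with $d=6r+2$. Define $R:X\to Y$ by listing the linear forms
\[ \sum_i(r-i)\alpha_i,\qquad\frac{r-3}2\sum_i\beta_i,\qquad\frac1r\Big((r-k)\sum_i\alpha_i\pm k\sum_i\beta_i\Big)\quad(k\in\mathcal K), \]
and completing with zeros. Since $|t+t'|+|t-t'|=2\max\{|t|,|t'|\}$, we have $\|Rx\|_1\le N(x)$, with equality when $\alpha,\beta\ge0$ and $\alpha$ is nonincreasing. Let $W:Y\to X$ have the columns $\pm u^{(s)}/N(u^{(s)})$ and $\pm e_i/(2r)$, where $e_i$ runs over the standard basis of $X$. Then $N(Wy)\le\|y\|_1$, and $W$ annihilates the all-ones vector.

Equip $Z=X\times\R\times Y$ with the norm $N(x)+|y_0|+\|y\|_1$. The following thirteen maps $B_1,\dots,B_{13}$ do not increase it.
\begin{itemize}
\item Five maps $(x,y_0,y)\mapsto(\phi x,0,0)$, where $\phi$ is the identity (this is $B_1$) or a generator of $\Gamma$.
\item The two maps $(x,y_0,y)\mapsto(0,0,Rx)$ and $(x,y_0,y)\mapsto(Wy,0,0)$.
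\item Six maps that set $x=0$ and, respectively, shift $y_1,\dots,y_d$ cyclically, change the sign of $y_1$, move all of $y_1$ to $y_0$, move half of $y_0$ to $y_1$, move half of $y_0$ to $y_2$, and move all of $y_0$ to $y_2$. An amount that is moved is subtracted from one coordinate and added to the other.
\end{itemize}
We reduce to two matrices by a standard block construction (compare \cite{BT}). On $Z^{13}=\R^n$, let
\[ A_1(z_1,\dots,z_{13})=(z_{13},z_1,\dots,z_{12}),\qquad A_2(z_1,\dots,z_{13})=\Big(\sum_iB_iz_i,0,\dots,0\Big). \]
Let $V_*$ be the sum of the norms of the blocks. Neither matrix increases $V_*$, and $A_1$ preserves it, so the JSR is $1$. A first hidden layer computes all $|\alpha_i|$, $|\beta_i|$, $|\alpha_i\pm\alpha_j|$ and $|y_j|$, and hence all $\max\{|\alpha_i|,|\alpha_j|\}$. A second one computes the terms indexed by $\mathcal K$ through $\max\{t,t'\}=t'+[t-t']_+$, and passes on the nonnegative remainder. This proves (i).

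\medskip\noindent\emph{Step 3: constraints on every certificate.}
View $X$ and $Y$ as subspaces of the first block, on which $A_2A_1^{i-1}$ acts as $B_i$. Let $\mathcal G=[0,1)\cap2^{-4r}\mathbb Z$. For $\lambda\in\mathcal G$ and $j<d$, the \emph{transfer}
\[ (y_j,y_{j+1})\mapsto\big(\lambda y_j,\ y_{j+1}+(1-\lambda)y_j\big) \]
is realised on $Y$ by a word of length $\mathcal O(r)$. Indeed, shift $y_j$ to position $1$ and move it to $y_0$. For each binary digit of $\lambda$, move half of $y_0$ to $y_1$ if the digit is $1$, and to $y_2$ otherwise. Then move the rest to $y_2$ and complete the cycle of shifts.

Put $\delta=1/(100r^2)$, and let $V$ be a $(1+\eps)$-certificate, normalised to equal $1$ at the first basis vector $e$ of $Y$. Each chain of inequalities below uses $\mathcal O(r^2)$ steps of the system. For $c$ small enough, it therefore loses a factor of at most $1+\delta/2$.

A vector $x\in X$ is sent to $N(x)e$ by sorting it with $\Gamma$, applying $R$, making all entries nonnegative, merging them by transfers with $\lambda=0$, and shifting. Conversely, shifts, $W$ and $\Gamma$ send $e$ to $u/N(u)$ for any sign vector $u$. Thus
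\begin{equation}\label{Eq:pin}
V(x)\ge\frac{N(x)}{1+\delta}\quad(x\in X),\qquad V(u)\le(1+\delta)N(u)\quad(u\in\{\pm1\}^{2r}).
\end{equation}
Since $N(u)\le r^2$, we get $|V(u)-N(u)|\le1/100$. By \eqref{Eq:values}, $V(u)-\vartheta$ has the sign $\chi(s(u))$.

\medskip\noindent\emph{Step 4: proof of (iii) and (iv).}
Each monomial contributes rank at most one to the matrix $(P(a,b)-\vartheta^D)_{a,b}$. By \eqref{Eq:rank}, the restriction of $P$ to $X$ has at least $2^{(r-1)/2}-1$ monomials. As it has at most $\binom{2r+D-1}{D}$, we also get $D\ge r/100$.

If $V(z)=\max_{j\le J}v_j\cdot z$, then for large $t$ the matrix with entries $\sum_je^{t(v_j\cdot(a,b)-\vartheta)}-1$ has the signs $\chi(s(a,b))$ and rank at most $J+1$. This bounds the number of facets.

For the vertices, note that $\Pi=A_2^2$ is a projection onto $X$. Fix $a\in\{\pm1\}^r$. By \eqref{Eq:pin}, the unit ball of $V$ contains $(a,a)/((1+\delta)r(r-1))$. So it has a vertex $z$ for which the $\alpha$-part of $\Pi z$ satisfies $(r-1)\,a\cdot\alpha\ge1/(1+\delta)$. Also $N(\Pi z)\le(1+\delta)^2$ by \eqref{Eq:pin}. If $a_i\alpha_i\le0$ for some $i$, then
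\begin{align*}
N(\Pi z)&\ge(r-1)\|\alpha\|_1+\tfrac12\sum_{j<l}\big||\alpha_j|-|\alpha_l|\big|
\ \ge\ (r-1)(a\cdot\alpha+2|\alpha_i|)+\tfrac12(a\cdot\alpha-r|\alpha_i|)\\
&\ge(r-\tfrac12)\,a\cdot\alpha\ \ge\ \frac{1+1/(2r)}{1+\delta}\ >\ (1+\delta)^2,
\end{align*}
a contradiction. So $z$ determines $a$, and there are at least $2^r$ vertices.

\medskip\noindent\emph{Step 5: an upper bound away from the sign vectors.}
Now let $V$ have one hidden layer of width $m<2^r$. We claim that, for all $x\in X$ and all sign vectors $u$,
\begin{equation}\label{Eq:robust}
V(x)\le2r(1+\delta)\|x\|_1,\qquad V(u+x)\le(1+\delta)\big(N(u)+2r\|x\|_1\big).
\end{equation}
Only countably many points are reachable from $e$, so the proof must use the bound on the width.

Let $\Lambda=(1+\eps)^{\mathcal O(r)}$ bound the growth of $V$ under one transfer. Take a nonzero $y\in Y$ whose entries are all at least $2^{-r}\|y\|_1$, and merge entry $j+1$ into entry $j$, for $j=d-1,\dots,1$. We show that each merge decreases $V$ by a factor of at most $\Lambda^2$.

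Let $h(t)$ be the value of $V$ when the two current entries are replaced with the fractions $t$ and $1-t$ of their sum. The value after the merge is $h(1)$, and the value before it is $h(t_0)$ for some $t_0\in[2^{-r},1-2^{-r}]$. Transfers give $h(\lambda t)\le\Lambda h(t)$ for $\lambda\in\mathcal G$. If $h(t_0)>\Lambda^2h(1)$, then
\[ h(\lambda)\le\Lambda h(1)<h(t_0/\lambda')\qquad\text{for all }\lambda,\lambda'\in\mathcal G\text{ with }\lambda'\ge t_0 . \]
The function $h$ has at most $2^r$ affine pieces, so it is affine on a subinterval of $[t_0,1]$ of length $2^{-2r}$. The middle third of this subinterval contains a point of $\mathcal G$. Each outer third contains a point $t_0/\lambda'$, because its image under $t\mapsto t_0/t$ lies in $[t_0,1]$ and has length at least $2^{-3r}/3>2^{-4r}$. An affine function cannot be smaller at one point than at two points on either side of it. This contradiction shows that $V(y)\le\Lambda^{2d}\|y\|_1$.

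Given any $y\ge0$, add $2^{1-r}\|y\|_1$ to all its entries. This leaves $Wy$ unchanged, multiplies $\|y\|_1$ by at most $1+\delta/4$ for large $r$, and makes the previous bound applicable. Finally, $x=Wy$ for some $y\ge0$ with $\|y\|_1=2r\|x\|_1$. If $u=\phi u^{(s)}$ with $\phi\in\Gamma$, then $u+x=\phi Wy$ for some $y\ge0$ with $\|y\|_1=N(u)+2r\|x\|_1$. This proves \eqref{Eq:robust}.

\medskip\noindent\emph{Step 6: proof of (ii).}
Let $\sigma=\delta/(2r)$ and $F(x)=\E V(x+\sigma G)$, with $G$ Gaussian on $X$. For a sign vector $u$, \eqref{Eq:pin} and Jensen's inequality for $N$ give $F(u)\ge N(u)/(1+\delta)$, and \eqref{Eq:robust} gives $F(u)\le(1+\delta)(N(u)+2r\delta)$. Hence $|F(u)-N(u)|\le1/10$. Also $\E V(\sigma G)^2\le1$ by \eqref{Eq:robust}. Now write
\[ F(x)=\E\Big[V(\sigma G)\,e^{G\cdot x/\sigma-|x|^2/(2\sigma^2)}\Big]. \]
The part of the exponential of degree $l$ in $x$ is $(|x|/\sigma)^l\He_l(G\cdot x/|x|)/l!$. These parts are orthogonal, with squared $L^2$ norms $(|x|/\sigma)^{2l}/l!$. Let $F_K$ be the Taylor polynomial of $F$ at $0$ of degree less than $K=\lceil48r/\sigma^2\rceil=\mathcal O(r^7)$. By the Cauchy--Schwarz inequality and $l!\ge(l/3)^l$,
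\[ |F(u)-F_K(u)|^2\le\sum_{l\ge K}\frac{(2r/\sigma^2)^l}{l!}\le\sum_{l\ge K}8^{-l}\le\frac1{100}. \]
So $F_K(u)-\vartheta$ has the sign $\chi(s(u))$.

Smoothing turns each neuron $[v_j\cdot x]_+$ into an entire function of $v_j\cdot x$. Thus $F_K$ is a sum of $m$ polynomials of degree less than $K$, each in a single variable of the form $v'\cdot a+v''\cdot b$. Expanding in powers of $v'\cdot a$ shows that the matrix $(F_K(a,b)-\vartheta)_{a,b}$ has rank at most $mK+1$. By \eqref{Eq:rank}, $m\ge(2^{(r-1)/2}-1)/K$, which proves (ii).
\end{proof}

\subsection{The Threshold for One Hidden Layer}

The upper and lower bounds together answer the first question of Problem~1.

\begin{thm}\label{Thm:threshold}
Let $M_n\ge2$ and $0<\eps_n\le1/4$. Then
\[ \mathcal W(n,M_n,\eps_n)\le\exp\big(n^{o(1)}\big)\qquad\text{if and only if}\qquad\frac{\log M_n}{\eps_n}\le n^{o(1)}. \]
\end{thm}

\begin{proof}
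If $\eps_n^{-1}\log M_n\le n^{o(1)}$, Theorem~\ref{Thm:upper} gives $\log\mathcal W\le n^{c_1/p+o(1)}$ for every fixed $p$, hence $\log\mathcal W\le n^{o(1)}$.

Otherwise there is $a\in(0,1)$ such that, for infinitely many $n$, either $\log M_n\ge n^a$ or $\eps_n\le n^{-a}$. In the first case, Theorem~\ref{Thm:modes} with $\lfloor\exp(n^a)\rfloor$ modes gives $\log\mathcal W=\Omega(n^a)$. In the second case, Theorem~\ref{Thm:lower}(ii) in dimension $\lfloor(cn^a)^{1/4}\rfloor$ gives $\log\mathcal W=\Omega(n^{a/4})$.
\end{proof}

\section{Conclusions}

We have studied the relation between depth, width and accuracy asked for in \cite{DEJA}. For $M\ge2$ and $\eps\le1/4$, one bias-free ReLU layer with signed output weights has worst-case width $\exp(n^{o(1)})$ exactly when $\eps^{-1}\log M\le n^{o(1)}$. The upper bound comes from choosing a Lyapunov function suited to the network, in place of a prescribed norm. Two hidden layers need only polynomial width for fixed $M$ and $\eps$. On explicit pairs of matrices, at an accuracy of order $n^{-4}$, they are exponentially smaller than every one-hidden-layer ReLU, polynomial or polytopic certificate.

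The exact growth of $\mathcal W$ on either side of the threshold remains open. In particular, we do not know whether one hidden layer of polynomial or quasi-polynomial width suffices for fixed $M$ and $\eps$. Our bounds are asymptotic, and they do not address the cost of finding the networks from data or of verifying them.

\begin{thebibliography}{99}

\bibitem{Aaronson} S.~Aaronson. Shadow tomography of quantum states. In {\em ACM Symposium on Theory of Computing}, pages 325--338, 2018.

\bibitem{Fossil} A.~Abate, D.~Ahmed, A.~Edwards, M.~Giacobbe, and A.~Peruffo. FOSSIL: A software tool for the formal synthesis of Lyapunov functions and barrier certificates using neural networks. In {\em Hybrid Systems: Computation and Control}, 2021.

\bibitem{AJ} A.~A. Ahmadi and R.~M. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. arXiv:1504.03761, 2015.

\bibitem{AJPR} A.~A. Ahmadi, R.~M. Jungers, P.~A. Parrilo, and M.~Roozbehani. Joint spectral radius and path-complete graph Lyapunov functions. {\em SIAM Journal on Control and Optimization}, 52(1):687--717, 2014.

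\bibitem{Bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. {\em Journal of Machine Learning Research}, 18(19):1--53, 2017.

\bibitem{Barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. {\em IEEE Transactions on Information Theory}, 39(3):930--945, 1993.

\bibitem{Barvinok} A.~Barvinok. Thrifty approximations of convex bodies by polytopes. {\em International Mathematics Research Notices}, 2014(16):4341--4356.

\bibitem{BN} V.~D. Blondel and Y.~Nesterov. Computationally efficient approximations of the joint spectral radius. {\em SIAM Journal on Matrix Analysis and Applications}, 27(1):256--272, 2005.

\bibitem{BNT} V.~D. Blondel, Y.~Nesterov, and J.~Theys. On the accuracy of the ellipsoid norm approximation of the joint spectral radius. {\em Linear Algebra and its Applications}, 394:91--107, 2005.

\bibitem{BT} V.~D. Blondel and J.~N. Tsitsiklis. When is a pair of matrices mortal? {\em Information Processing Letters}, 63(5):283--286, 1997.

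\bibitem{Brunck} F.~Brunck, C.~Hertrich, K.~Rue{\ss}, J.~Stade, and A.~Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

\bibitem{Chang} Y.-C. Chang, N.~Roohi, and S.~Gao. Neural Lyapunov control. In {\em Advances in Neural Information Processing Systems}, 2019.

\bibitem{DEJA} V.~Debauche, A.~Edwards, R.~M. Jungers, and A.~Abate. Stability analysis of switched linear systems with neural Lyapunov functions. arXiv:2312.08190, 2023.

\bibitem{Drucker} A.~Drucker and R.~de~Wolf. Quantum proofs for classical theorems. {\em Theory of Computing Graduate Surveys}, 2:1--54, 2011.

\bibitem{Eldan} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In {\em Conference on Learning Theory}, pages 907--940, 2016.

\bibitem{Forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. {\em Journal of Computer and System Sciences}, 65(4):612--625, 2002.

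\bibitem{Hertrich} C.~Hertrich, A.~Basu, M.~Di~Summa, and M.~Skutella. Towards lower bounds on the depth of ReLU neural networks. In {\em Advances in Neural Information Processing Systems}, 2021.

\bibitem{HuLin} T.~Hu and Z.~Lin. Composite quadratic Lyapunov functions for constrained control systems. {\em IEEE Transactions on Automatic Control}, 48(3):440--450, 2003.

\bibitem{John} F.~John. Extremum problems with inequalities as subsidiary conditions. In {\em Studies and Essays Presented to R.~Courant}, pages 187--204. Interscience, 1948.

\bibitem{Jungers} R.~M. Jungers. {\em The Joint Spectral Radius: Theory and Applications}. Springer, 2009.

\bibitem{LT} M.~Ledoux and M.~Talagrand. {\em Probability in Banach Spaces}. Springer, 1991.

\bibitem{PJ} P.~A. Parrilo and A.~Jadbabaie. Approximation of the joint spectral radius using sum of squares. {\em Linear Algebra and its Applications}, 428(10):2385--2402, 2008.

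\bibitem{Rota} G.-C. Rota and W.~G. Strang. A note on the joint spectral radius. {\em Indagationes Mathematicae}, 22:379--381, 1960.

\bibitem{SRV24} I.~Safran, D.~Reichman, and P.~Valiant. How many neurons does it take to approximate the maximum? In {\em ACM-SIAM Symposium on Discrete Algorithms}, 2024.

\bibitem{SRV25} I.~Safran, D.~Reichman, and P.~Valiant. Depth separations in neural networks: Separating the dimension from the accuracy. In {\em Conference on Learning Theory}, pages 5108--5142, 2025.

\bibitem{Zhu} Z.~Zhu and J.~Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.

\end{thebibliography}

\end{document}
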